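\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Tight Bounds for Oblivious Proportionally Fair Matching\\ with Many Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matching in a graph with $\ell$ edge colors is $(\alpha,\beta)$-balanced if each color makes up between an $\alpha$ and a $\beta$ fraction of it. Bandyapadhyay, Fomin, Inamdar and Simonov gave a $1/(4\ell)$-approximation for the largest such matching when $\alpha>0$, with a fairness violation that vanishes as the optimum $\OPT$ grows. Their algorithm is \emph{oblivious}: it builds one sequence of disjoint edges and answers each pair $(\alpha,\beta)$ with a prefix. We determine how far a guarantee of this kind can be improved. For large optima and vanishing violation, the best ratio of an oblivious algorithm is
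\[
\frac12+\Big(\frac14+o(1)\Big)\frac{\ln\ln\ell}{\ln\ell}\qquad(\ell\to\infty).
\]
We construct bipartite graphs on which no oblivious algorithm does better, whatever its running time, even if any constant violation factor is allowed. We also give an oblivious algorithm for general graphs that runs in $2^{\ell^{O(1)}}n^{O(1)}$ time and attains this ratio whenever $\OPT\ge\ell^8$. When no violation is allowed, we prove that a sequence guaranteeing $\max\{\OPT/3,(\OPT-\ell)/2\}$ edges for all pairs always exists. The constant $1/3$ is optimal if $\ell$ is unbounded and pairs with $\alpha=0$ are included.
\end{abstract}

\section{Introduction}

Algorithms that allocate jobs, school places or advertisements are increasingly required to treat demographic groups fairly. A common form of this requirement, inspired by the doctrine of disparate impact \cite{FFMSV}, bounds the share of the solution that each group receives. These bounds are a matter of policy. They are negotiated and revised, and they may be unknown when the solution is computed.

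We study the cost of this uncertainty for proportionally fair matching, a problem introduced by Chierichetti et al.\ \cite{CKLV}. Each edge of a graph belongs to one of $\ell$ groups. The goal is to find a largest matching in which the share of every group lies between $\alpha$ and $\beta$. We denote the optimal size by $\OPT$.

As an example, consider an agency that pairs applicants with placements and publishes a ranked list of the pairs. A funder later fixes the admissible shares, and placements are awarded from the top of the list down to a suitable cutoff. The agency would like its list to be good for every choice that the funder might make.

Bandyapadhyay et al.\ \cite{BFIS} gave an algorithm with ratio $1/(4\ell)$ and violation factor $1+4\ell/\OPT$ for $\alpha>0$. They point out that it is oblivious to $\alpha$ and $\beta$. Indeed, it picks edges in a fixed order, and the thresholds affect only the point at which it stops. It therefore produces the kind of list that the agency needs. They ask whether the ratio can be improved or the violation removed. We consider these improvements while keeping the obliviousness.
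\emph{How well can a single sequence of edges approximate the optimal proportionally fair matchings for all thresholds at once?}

\subsection{Our results and contributions}

Let $\gamma(\ell)$ be the best ratio that an oblivious algorithm can guarantee for large optima with violation $1+O_\ell(1/\OPT)$ (Definition~\ref{def:obl}). Throughout, $\lambda=\ln\ln\ell/\ln\ell$, and $o(1)$ refers to $\ell\to\infty$. Our main result is that
\[
\gamma(\ell)=\tfrac12+\big(\tfrac14+o(1)\big)\lambda .
\]
\begin{itemize}
\item We construct bipartite graphs on which no oblivious algorithm has a better ratio, even with any constant violation factor (Theorem~\ref{thm:lower}). With a violation factor of $\ell^{o(1)}$, the ratio is still at most $1/2+o(1)$. The construction uses only pairs with $\alpha>0$, and its optima are arbitrarily large.
\item We match this bound, including the constant $1/4$, on general graphs (Theorem~\ref{thm:alg}). For large $\ell$, our algorithm runs in $2^{\ell^{O(1)}}n^{O(1)}$ time and serves every pair with $\OPT\ge\ell^8$, with violation $1+\ell^8/\OPT$. The running time and the violation depend on $\ell$ more heavily than in \cite{BFIS}.
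\item We show that every graph has a sequence that serves every pair with no violation and with at least $\max\{\OPT/3,(\OPT-\ell)/2\}$ edges (Theorem~\ref{thm:exact}). This is an existence result. It gives $\gamma(\ell)\ge1/2$ for every $\ell$.
\item We show that no constant above $1/3$ is possible without violation, even on disjoint unions of paths (Theorem~\ref{thm:third}). This example uses $\alpha=0$ and growing $\ell$.
\end{itemize}
Both impossibility results concern oblivious algorithms only, and they need no complexity assumption.

The construction arranges the colors in levels whose sizes grow geometrically, so that the value of $\beta$ decides which levels are useful. With $s$ levels the ratio is about $1/2+1/(2s)$. We manage with a growth factor of about $\sqrt{\ln\ell}$ per level, which gives $s\approx2/\lambda$. The analysis of the algorithm shows, by duality, that no arrangement of the colors is more efficient. The positive results appear in Sections~\ref{sec:alg} and~\ref{sec:exact}, and the constructions in Section~\ref{sec:lower}.

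\subsection{Related work}

For known thresholds, Chierichetti et al.\ \cite{CKLV} gave a constant-factor approximation for two groups and a randomized exact algorithm running in $n^{O(\ell)}$ time. Duppala et al.\ \cite{DGLMS} obtained ratio $1/2$ in expectation on weighted bipartite graphs, with a probabilistic fairness guarantee. Matchings with a constant number of budgets admit approximation schemes \cite{CVZ,GRSZ}. Balasubramanian et al.\ \cite{BKV} round a fractional bipartite matching with a logarithmic loss per color. These methods tailor the solution to the given constraints. To our knowledge, the guarantee of \cite{BFIS} is the only earlier oblivious one.

Our question is closely related to approximate majorization. Goel and Meyerson \cite{GM} seek one point of a convex set that approximately maximizes the sum of the $j$ smallest coordinates for every $j$. They obtain logarithmic factors in general. The linear program in our algorithm is theirs, and our contribution is its sharp analysis for matchings. We round it by the standard method of cutting alternating paths into short pieces \cite{AFK,CVZ}. Hassin and Rubinstein \cite{HR} studied another kind of robustness, namely weighted matchings that are good under every cardinality bound.

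Our main construction builds on the hard instance of Gamlath et al.\ \cite{GKMSW} for online matching with edge arrivals; see \cite{Wajc} for an asymptotically matching fractional algorithm. In that instance the edges arrive in known batches and only the stopping time is unknown. We use a variant of their graph and of their dual certificate, and the leading term $1/2$ comes from there. The new ingredients are the simulation of the stopping time by $\beta$, and layers of unequal sizes, which reduce the number of colors needed.

\section{Preliminaries}\label{sec:prelims}

Let $G=(V,E)$ be an $n$-vertex graph whose edges are partitioned into color classes $E_1,\dots,E_\ell$. We write $[\ell]=\{1,\dots,\ell\}$ and $u_+=\max\{u,0\}$. Operations on vectors are coordinatewise. The \emph{profile} of a matching $M$ is the vector $m=(|M\cap E_c|)_{c\in[\ell]}$. Likewise, $o$ denotes the profile of a matching $O$.

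A matching $M$ is \emph{$(\alpha,\beta)$-balanced} if $\alpha|M|\le m_c\le\beta|M|$ for all $c$. For $0\le\alpha\le\beta\le1$, let $\OPT=\OPT(\alpha,\beta)$ be the largest size of such a matching. If $\OPT>0$, then $\alpha\le1/\ell\le\beta$ by averaging. A \emph{$(\gamma,\Delta)$-approximation} for $(\alpha,\beta)$ is an $(\alpha/\Delta,\beta\Delta)$-balanced matching with at least $\gamma\cdot\OPT$ edges.

\begin{definition}\label{def:obl}
\textbf{Oblivious ratio.} An \emph{ordering} is a sequence of pairwise disjoint edges. An \emph{oblivious algorithm} computes an ordering from the colored graph alone. We let $\gamma(\ell)$ be the supremum of all $\gamma$ for which there is a constant $C=C(\ell,\gamma)\ge1$ with the following property. Every graph with $\ell$ colors has an ordering such that, for each $(\alpha,\beta)$ with $\OPT\ge C$, some prefix is a $(\gamma,1+C/\OPT)$-approximation.
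\end{definition}

For $z\in\mathbb R^\ell_{\ge0}$, let $P_j(z)$ be the sum of the $j$ smallest coordinates of $z$. For $b\ge0$, let $f_b(z)=\sum_c\min\{z_c,b\}$. Sorting the coordinates shows that
\begin{align}
P_j(z)&=\min\Big\{q\cdot z:\ q\in[0,1]^\ell,\ \textstyle\sum_cq_c\ge j\Big\},\label{eq:P}\\
f_b(z)&=\min_{0\le j\le\ell}\big(P_j(z)+(\ell-j)b\big).\label{eq:f}
\end{align}
The \emph{round-robin ordering} of $M$ lists its edges in rounds, where round $i$ has one edge of each color $c$ with $m_c\ge i$. The first $i$ rounds contain exactly $f_i(m)$ edges. This gives the following.

\begin{observation}\label{obs:rr}
Let $a,b,k\ge0$ be integers with $a\le\min_cm_c$ and $\ell a\le k\le f_b(m)$. Then the first $k$ edges of the round-robin ordering of $M$ include between $a$ and $b$ edges of each color.
\end{observation}

We use the exact algorithm of Bandyapadhyay et al.

\begin{theorem}[\cite{BFIS}]\label{thm:fpt}
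Given $\alpha$, $\beta$ and $k$, one can decide in $2^{O(k)}n^{O(1)}$ time whether an $(\alpha,\beta)$-balanced matching with exactly $k$ edges exists, and find one if it does.
\end{theorem}

We also use two standard facts \cite{GLS}. Linear programs over the matching polytope, with additional constraints that can be separated in polynomial time, are solvable in polynomial time. A point of the matching polytope can be written as a convex combination of matchings in polynomial time.

\section{An Oblivious Approximation with Vanishing Violation}\label{sec:alg}

In this section $\ell$ is sufficiently large, and all $o(\cdot)$ terms depend on $\ell$ alone. Let $\K\subseteq\mathbb R^\ell$ be the convex hull of the profiles of the matchings of $G$, and let $P_j^*=\max_{z\in\K}P_j(z)$. Let $a^*$ be the largest integer such that some matching has $a^*$ edges of every color.

\medskip\noindent\textbf{The Algorithm.}
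\begin{enumerate}
\item Compute $P_1^*,\dots,P_\ell^*$. Find the largest $\gamma\le1$ for which some $y\in\K$ satisfies $P_j(y)\ge\gamma P_j^*$ for all $j$, and find such a $y$.
\item Round $y$ to a matching $M$ with $m_c\ge(1-1/\ell)y_c-2\ell^5$ for all $c$ (Lemma~\ref{lem:round}).
\item Apply Theorem~\ref{thm:fpt} with both thresholds equal to $1/\ell$ and with $k=\ell,2\ell,\dots,2\ell^7$. This decides whether $a^*<2\ell^6$. If so, take a matching $M_0$ with exactly $a^*$ edges of every color, remove from $M$ all edges that meet $M_0$, and add $M_0$.
\item Output the round-robin ordering of $M$.
\end{enumerate}
A lower bound on $P_j(y)$ is a family of linear constraints that can be separated by sorting. Hence Step~1 takes polynomial time.

\subsection{The Analysis of the Linear Program}

We show that $\gamma\ge1/2+(1/4-o(1))\lambda$ in Step~1. For $w\in\mathbb R^\ell_{\ge0}$, let $\mu(w)=\max_{z\in\K}w\cdot z$. This is the maximum weight of a matching when each edge of color $c$ weighs $w_c$.

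Fix weights $W\in\mathbb R^\ell_{\ge0}$. For $\theta>0$, let $j(\theta)$ be the number of colors with $W_c\ge\theta$, and let $\nu(\theta)$ be the largest size of a matching that uses only these colors. Put $p(\theta)=P^*_{j(\theta)}$. By \eqref{eq:P}, $p\le\nu$. The main task is to prove
\begin{equation}\label{eq:goal}
\int_0^\infty p(\theta)\,d\theta\le\big(2-(1-o(1))\lambda\big)\,\mu(W).
\end{equation}
If $\mu(W)=0$, then $p=0$. Otherwise we scale $W$ so that $\mu(W)=1/2$.

The function $H(\theta)=\mu((W-\theta)_+)$ is convex, nonincreasing, piecewise linear and eventually zero. Hence $h=-2H'$ is a finite nonnegative combination of indicators of intervals $(0,b)$, and $\int h=1$. Let $\|\cdot\|$ be the norm of $L^1(0,\infty)$. For $0<t\le1/2$, define the averaging operator
\[
A_t\varphi(x)=\frac1{2t}\int_{1-t}^{1+t}\varphi(rx)\,dr .
\]
It multiplies the integral of a function by $\frac1{2t}\ln\frac{1+t}{1-t}$, which lies in $[1,1+t^2]$. In particular, $\|A_t\varphi\|\le(1+t^2)\|\varphi\|$.

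\begin{lemma}\label{lem:ramp}
For $x>0$ and $0<t\le1/2$, let $q^{x,t}=\min\{1,(W-(1-t)x)_+/(tx)\}$. Then $\mu(q^{x,t})\le A_th(x)$. Consequently $p\le\nu\le A_th$, and $\nu\le h$ almost everywhere.
\end{lemma}
\begin{proof}
For all $w\ge0$ and $a>0$ we have
\[
\mu(w)\ge\mu(\min\{w,a\})+\mu((w-2a)_+).
\]
To see this, let $M_1$ and $M_2$ attain the two terms on the right, where every edge of $M_2$ has $w>2a$. Take $M_2$ together with the edges of $M_1$ that do not meet it. Each edge of $M_2$ displaces at most two edges of $M_1$, which contribute at most $a$ each. Its weight under $w$ exceeds its contribution by $2a$, which covers this loss.

Now take $w=(W-(1-t)x)_+$ and $a=tx$. We obtain
\[
tx\,\mu(q^{x,t})\le H((1-t)x)-H((1+t)x)=tx\,A_th(x).
\]
Since $q^{x,t}_c=1$ when $W_c\ge x$, we have $\nu(x)\le\mu(q^{x,t})$. Letting $t\to0$ gives $\nu\le h$ at the continuity points of $h$.
\end{proof}

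Let $\delta=\|h-p\|=1-\int p$. Then \eqref{eq:goal} says that $\delta\ge(1/2-o(1))\lambda$, so we may assume $\delta\le\lambda$. With $\Lambda=\ln\ell$, set
\[
\varepsilon=\frac1{\ln\Lambda},\qquad \rho=\Lambda^{-1/2},\qquad \tau=\frac{\lambda}{\varepsilon^2},\qquad \eta=\Lambda^{-2},\qquad R=\frac{\rho}{3\tau}=\Lambda^{1/2-o(1)}.
\]
Let $g=A_\rho h$. This function is nonincreasing, Lipschitz, constant near $0$ and eventually zero.

We know that $p(\theta)\le g(\theta)$. We will improve this by evaluating $g$ slightly to the right of $\theta$. This is possible unless the number of colors grows quickly at $\theta$, and with only $\ell$ colors that cannot happen everywhere. Let $\#[u,v)$ be the number of colors with $u\le W_c<v$. Call a pair $(\theta,x)$ \emph{good} if $0<\theta\le x\le(1+\tau)\theta$ and
\begin{equation}\label{eq:good}
\#[\theta,x)\le R\Big(\#[(1-\rho/4)\theta,\theta)+\eta\cdot\#[\varepsilon\theta,\theta)\Big).
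\end{equation}

\begin{lemma}\label{lem:shift}
If $(\theta,x)$ is good, then $p(\theta)\le g(x)+\eta\,\nu(\varepsilon\theta)$.
\end{lemma}
\begin{proof}
Let $q_c=\max\{q^{x,\rho}_c,\ \eta\cdot\mathbf 1[W_c\ge\varepsilon\theta]\}$. Lemma~\ref{lem:ramp} gives $\mu(q)\le g(x)+\eta\,\nu(\varepsilon\theta)$. By \eqref{eq:P}, it suffices to show that $\sum_cq_c\ge j(\theta)$.

We have $q_c=1$ if $W_c\ge x$, and $q_c\ge1-\tau/\rho$ if $\theta\le W_c<x$. So the colors with $W_c\ge\theta$ contribute at least $j(\theta)-(\tau/\rho)\#[\theta,x)$.

Let $n_1=\#[(1-\rho/4)\theta,\theta)$ and $n_2=\#[\varepsilon\theta,\theta)$. Since $\tau\le\rho/4$, each color counted by $n_1$ has $q_c\ge1/2$. So the colors with $W_c<\theta$ contribute at least $\max\{n_1/2,\eta n_2\}\ge(n_1+\eta n_2)/3$. By \eqref{eq:good}, this is at least $(\tau/\rho)\#[\theta,x)$.
\end{proof}

\begin{lemma}\label{lem:area}
There is a number $\omega=(1/4-o(1))\lambda$ such that, for every $T>0$, the set of good pairs $(\theta,x)$ with $x\le T$ has area at least $\omega T^2$.
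\end{lemma}
\begin{proof}
Cut $[\varepsilon T,T)$ into $J=\lceil4/(\varepsilon\rho)\rceil$ equal segments. On a segment $[s,s')$, define the nondecreasing function
\[
Z(\theta)=\#[s,\theta)+\eta\cdot\#[\varepsilon T,s).
\]
Here $\theta-s\le\varepsilon\rho T/4\le\rho\theta/4$ and $\varepsilon\theta\le\varepsilon T$. Thus $R\,Z(\theta)$ is at most the right-hand side of \eqref{eq:good}.

Let $N(u)=\max\{1,\#[\varepsilon T,u)\}$. The positive values of $Z$ on the segment lie between $\eta N(s)$ and $N(s')$. Cut the segment into maximal intervals on which either $Z=0$ or $\lfloor\log_RZ\rfloor$ is constant. There are at most
\[
3+\log_R(1/\eta)+\log_R\big(N(s')/N(s)\big)
\]
such intervals. The last term telescopes over the segments, and $\log_R(1/\eta)=O(1)$. Finally, cut at all multiples of $\varepsilon\tau T$. The total number of intervals is at most
\[
\log_R\ell+O(J)+\frac1{\varepsilon\tau}=\frac{2+o(1)}{\lambda}.
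\]
If $\theta\le x$ lie in the same interval, then $x-\theta\le\varepsilon\tau T\le\tau\theta$ and $\#[\theta,x)\le Z(x)\le R\,Z(\theta)$. So the pair is good. An interval of length $d$ therefore contributes area $d^2/2$. The lengths sum to $(1-\varepsilon)T$, and the lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

We must convert this area into a decrease of $g$. This would be immediate if $g$ were convex. The next lemma shows that $g$ is close enough to convex.

\begin{lemma}\label{lem:convex}
Let $\Phi$ be locally Lipschitz on $(0,\infty)$, with $0\le\Phi(x)\le\tau x^2$ and $|\Phi'(x)|\le\tau x$ almost everywhere. Then $-\int g'\Phi'\ge-o(\lambda)$.
\end{lemma}
\begin{proof}
Let $\xi=\Lambda^{-1/3}$, and consider the probability density $\kappa(r)=\frac{3}{2\xi^3}(\xi-|r-1|)_+^2$. Define
\[
\tilde h(x)=\int\kappa(r)\,r^{-2}h(rx)\,dr,\qquad \tilde g=A_\rho\tilde h .
\]
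We prove the inequality for $\tilde g$, and then compare $\tilde g$ with $g$.

Apart from finitely many points,
\begin{equation}\label{eq:second}
x^2\tilde h''(x)=\frac6{\xi^2}\big(A_\xi h(x)-h(x)\big).
\end{equation}
By linearity, it suffices to check this when $h$ is the indicator of $(0,b)$. In that case $\tilde h'(x)=-\kappa(b/x)/b$. Writing $b/x=1+u$, both sides of \eqref{eq:second} equal $-3\,\mathrm{sgn}(u)(\xi-|u|)_+/\xi^3$.

Applying $A_\rho$ to the left-hand side of \eqref{eq:second} gives $x^2\tilde g''(x)$. Since $A_\xi h\ge p$, we get $x^2\tilde g''\ge-(6/\xi^2)A_\rho(h-p)$. The function $\tilde g'$ is Lipschitz and has compact support in $(0,\infty)$, so integration by parts yields
\begin{equation}\label{eq:tilde}
-\int\tilde g'\Phi'=\int\tilde g''\Phi\ge-\frac{6\tau}{\xi^2}\|A_\rho(h-p)\|\ge-\frac{12\tau\delta}{\xi^2}.
\end{equation}

Next we show that $\|\tilde h-h\|=O(\xi^2)$. With $h_r(x)=h(rx)$, we have
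\[
\tilde h-h=\int\kappa(r)(h_r-h)\,dr+\int\kappa(r)(r^{-2}-1)(h_r-h)\,dr+h\int\kappa(r)(r^{-2}-1)\,dr .
\]
The density $\kappa$ is symmetric about $1$ and unimodal. Hence the first term is an average of functions $A_th-h$ with $t\le\xi$. By Lemma~\ref{lem:ramp},
\[
\|A_th-h\|\le\|A_th-p\|+\|h-p\|\le t^2+2\delta=O(\xi^2).
\]
The second term has norm $O(\xi^2)$, because $h$ is monotone and so $\|h_r-h\|=|1/r-1|=O(\xi)$. The third term has norm $O(\xi^2)$ by the symmetry of $\kappa$.

For a piecewise continuous integrable $\varphi$, we have almost everywhere
\[
x\,(A_\rho\varphi)'(x)=\frac{(1+\rho)\varphi((1+\rho)x)-(1-\rho)\varphi((1-\rho)x)}{2\rho}-A_\rho\varphi(x).
\]
This function has norm at most $2\|\varphi\|/\rho$. Taking $\varphi=h-\tilde h$ gives $|\int(g-\tilde g)'\Phi'|=O(\tau\xi^2/\rho)$. Together with \eqref{eq:tilde}, the total error is
\[
O\big(\tau(\lambda/\xi^2+\xi^2/\rho)\big)=O(\tau\Lambda^{-1/6})=o(\lambda).\qedhere
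\]
\end{proof}

\begin{lemma}\label{lem:goal}
Inequality \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
For fixed $\theta$, the values $x$ for which $(\theta,x)$ is good form an interval $I_\theta$ with left endpoint $\theta$. By Lemmas~\ref{lem:ramp} and~\ref{lem:shift}, for almost every $\theta$,
\[
p(\theta)\le g(\theta)+\int_{I_\theta}g'(x)\,dx+\eta\,h(\varepsilon\theta).
\]
Let $v(x)$ be the measure of $\{\theta:(\theta,x)\text{ is good}\}$, so that $0\le v(x)\le\tau x$. Integrating over $\theta$ gives
\[
1-\delta\le1+\rho^2+\int g'v+\eta/\varepsilon .
\]
Since $\rho^2+\eta/\varepsilon=o(\lambda)$, we have $\delta\ge-\int g'v-o(\lambda)$.

Let $\Phi(T)=\int_0^Tv-\omega T^2$. By Lemma~\ref{lem:area}, $\Phi\ge0$. Since $0\le2\omega\le\tau$, the other hypotheses of Lemma~\ref{lem:convex} also hold. Moreover $-\int xg'(x)\,dx=\int g\ge1$. Therefore
\[
-\int g'v=-2\omega\int xg'(x)\,dx-\int g'\Phi'\ge2\omega-o(\lambda).
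\]
Hence $\delta\ge(1/2-o(1))\lambda$, as required.
\end{proof}

\begin{corollary}\label{cor:gamma}
In Step~1, $\gamma\ge1/2+(1/4-o(1))\lambda$.
\end{corollary}
\begin{proof}
Let $\gamma'=1/2+(1/4-o(1))\lambda$ be the reciprocal of the factor in \eqref{eq:goal}. For each $z\ge0$, the sequence $P_0(z),\dots,P_\ell(z)$ is nondecreasing and convex. The same is then true of $P_0^*,\dots,P_\ell^*$. So the numbers $d_j=P_j^*-P_{j-1}^*$ are nonnegative and nondecreasing, and $P_j(d)=P_j^*$.

Let $\Q$ be the set of vectors that dominate a convex combination of permutations of $d$. Since $P_j$ is concave, symmetric and monotone, $P_j(z)\ge P_j^*$ for all $z\in\Q$. It thus suffices to show that $\K$ meets $\gamma'\Q$.

Suppose it does not. Then some $W$ satisfies $\max_{z\in\K}W\cdot z<\gamma'\inf_{z\in\Q}W\cdot z$. We have $W\ge0$, because $\Q$ is closed upwards. Let $z\in\Q$ assign $d_j$ to the color with the $j$-th largest weight. Then
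\[
W\cdot z=\int_0^\infty\big(d_1+\dots+d_{j(\theta)}\big)\,d\theta=\int p .
\]
Hence $\mu(W)<\gamma'\int p$, which contradicts \eqref{eq:goal}.
\end{proof}

\subsection{The Analysis of the Rounding}

\begin{lemma}\label{lem:round}
Step~2 can be carried out in polynomial time.
\end{lemma}
\begin{proof}
Using Carath\'eodory's theorem, write $y$ as a convex combination of the profiles of at most $\ell+1$ matchings. We merge these matchings two at a time.

Consider $z=tm'+(1-t)m''$, where $m'$ and $m''$ are the profiles of $M'$ and $M''$. Give mass $t$ to the edges of $M'\setminus M''$ and mass $1-t$ to those of $M''\setminus M'$. Number the edges consecutively along each path and cycle of $M'\triangle M''$, and delete one residue class modulo $\ell^3$. For a color with $z_c>0$, the deleted fractions of $z_c$ sum to at most $1$ over all residues. So some residue deletes at most an $\ell^{-2}$ fraction of every $z_c$, and we use that residue. Each remaining component has at most $2\ell^3$ edges.

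Give each component its own variable in $[0,1]$ in place of $t$. Require the total remaining mass of each color to stay unchanged. These are $\ell$ linear equations, so a basic feasible solution has at most $\ell$ fractional variables. Discard the corresponding components. In every other component keep the edges of mass $1$, and add $M'\cap M''$. The result is a matching whose profile is at least $(1-\ell^{-2})z-2\ell^4$.

After at most $\ell$ merges, the profile is at least $(1-\ell^{-2})^\ell y-2\ell^5\ge(1-1/\ell)y-2\ell^5$.
\end{proof}

It remains to choose the prefix. Let $M$ be the final matching and let $\gamma_0=\gamma-2/\ell$. Fix $(\alpha,\beta)$ with $\OPT\ge\ell^8$, and let $O$ be an optimal matching. Set $k=\lceil\gamma_0\OPT\rceil-5\ell^7$. By Corollary~\ref{cor:gamma} and $1/\ell=o(\lambda)$,
\[
\OPT/2\le(\gamma-7/\ell)\OPT\le k\le\gamma_0\OPT .
\]

\begin{lemma}\label{lem:prefix}
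Let $\Delta=1+\ell^8/\OPT$. The output has at least $k$ edges, and its first $k$ edges are $(\alpha/\Delta,\beta\Delta)$-balanced.
\end{lemma}
\begin{proof}
Let $b=\lceil\gamma_0\beta\,\OPT\rceil$. We have $P_j((1-1/\ell)y)\ge P_j(\gamma_0o)$ for all $j$. By \eqref{eq:f}, it follows that $f_b((1-1/\ell)y)\ge f_b(\gamma_0o)=\gamma_0\OPT$. The additive losses in Step~2 total at most $2\ell^6$, and Step~3 removes at most $4\ell^7$ edges. Since $f_b(m)$ is an integer, $f_b(m)\ge k$. Using $\beta\ge1/\ell$, we also have
\[
b\le\beta(\gamma_0\OPT+\ell)\le\beta(k+6\ell^7)\le\beta\Delta k .
\]

Next, $\min_cm_c\ge\gamma_0a^*$. If $a^*<2\ell^6$, this is ensured by Step~3. Otherwise, since $P_1^*\ge a^*$, every color has $m_c\ge(1-1/\ell)\gamma a^*-a^*/\ell\ge\gamma_0a^*$. As $a^*\ge\alpha\,\OPT$, we get $\min_cm_c\ge\alpha k$. Let $a=\min\{\min_cm_c,\lfloor k/\ell\rfloor\}$. Using $\alpha\le1/\ell$, we have
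\[
a\ge\alpha(k-\ell)\ge\alpha k(1-2\ell/\OPT)\ge\alpha k/\Delta .
\]
Observation~\ref{obs:rr} completes the proof.
\end{proof}

Step~3 takes $2^{O(\ell^7)}n^{O(1)}$ time, and the other steps take polynomial time. We have proved the following.

\begin{theorem}\label{thm:alg}
For sufficiently large $\ell$, an ordering with the following property can be computed in $2^{\ell^{O(1)}}n^{O(1)}$ time. For every $(\alpha,\beta)$ with $\OPT\ge\ell^8$, some prefix is a $\big(\frac12+(\frac14-o(1))\lambda,\ 1+\ell^8/\OPT\big)$-approximation.
\end{theorem}

\section{An Ordering with No Violation}\label{sec:exact}

In this section $\ell$ is arbitrary. Let $M$ be a matching for which the sequence $(f_1(m),f_2(m),\dots)$ is lexicographically largest. We show that its round-robin ordering serves all pairs with no violation.

\begin{lemma}\label{lem:lex}
For every matching $O$ and every integer $j\ge1$, we have $f_j(m)\ge f_{2j}(o)/2$.
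\end{lemma}
\begin{proof}
By deleting edges, we may assume that $o_c\le2j$ for all $c$, so that $f_{2j}(o)=|O|$. For $A\subseteq M$, let $B$ be the set of edges of $O$ that meet no edge of $A$. Then $A\cup B$ is a matching. Start with $A=\emptyset$. While some color $c$ has fewer than $\min\{m_c,j\}$ edges in $A\cup B$, add an edge of $(M\setminus A)\cap E_c$ to $A$ and update $B$. Such an edge exists because $|A\cap E_c|<m_c$.

Let $z$ be the final profile of $A\cup B$. Then $f_i(z)\ge f_i(m)$ for all $i\le j$. The choice of $M$ forces $f_j(z)=f_j(m)$.

If $A$ has an edge of color $c$, then $z_c\le j$. Indeed, this held right after the last such edge was added, and the count of color $c$ could only decrease afterwards. If $A$ has no edge of color $c$, then $z_c=|B\cap E_c|\le2j$. In both cases $\min\{z_c,j\}\ge|A\cap E_c|+|B\cap E_c|/2$. Since $|B|\ge|O|-2|A|$, we obtain $f_j(z)\ge|A|+|B|/2\ge|O|/2$.
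\end{proof}

\begin{theorem}\label{thm:exact}
Every graph with $\ell$ edge colors has an ordering such that, for every $(\alpha,\beta)$, some prefix is $(\alpha,\beta)$-balanced and has at least $\max\{\OPT/3,(\OPT-\ell)/2\}$ edges.
\end{theorem}
\begin{proof}
Assume $\OPT>0$. Let $O$ be optimal, and let $a=\min_co_c$ and $b=\max_co_c$. For $i\le a$, the value $f_i(o)=i\ell$ is the largest possible. Hence $f_a(m)=a\ell$, that is, $\min_cm_c\ge a$.

Let $j=\max\{1,\lfloor b/2\rfloor\}$. We claim that $f_j(m)\ge(j/b)\OPT$. If $b=1$, this holds because $M$ maximizes $f_1$. Otherwise it follows from Lemma~\ref{lem:lex} and $f_{2j}(o)\ge(2j/b)\OPT$.

Take the prefix of length $k=\max\{\ell a,\lceil(j/b)\OPT\rceil\}$, and note that $k\le\OPT$. If $k=\ell a$, then every color has share $1/\ell\in[\alpha,\beta]$. Otherwise $\ell a<k\le f_j(m)$. By Observation~\ref{obs:rr}, every share then lies between $a/k\ge a/\OPT\ge\alpha$ and $j/k\le b/\OPT\le\beta$.

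Finally, $j/b\ge1/3$. Also $(j/b)\OPT\ge(\OPT-\OPT/b)/2\ge(\OPT-\ell)/2$.
\end{proof}

\section{Lower Bounds for Oblivious Algorithms}\label{sec:lower}

Both constructions in this section apply even if an arbitrary subset of the ordering may be chosen in place of a prefix.

\subsection{Large Optima}

Let $\Delta=\Delta(\ell)\ge1$ satisfy $\ln\Delta=o(\ln\ell)$, and let $\ell$ be large. With $\Lambda=\ln\ell$, we now set
\[
D=\lceil\Lambda\rceil,\qquad R=\lceil\Delta\sqrt D\ln\Lambda\rceil,\qquad N=\Big\lfloor\frac{\Lambda}{2\ln R}\Big\rfloor-1 .
\]
Then $N\to\infty$, $N=o(D)$, $R^{2N+2}\le\ell$, and
\begin{equation}\label{eq:N}
\frac1N=(1+o(1))\,\frac{\ln\ln\ell+2\ln\Delta}{\ln\ell}.
\end{equation}

\medskip\noindent\textbf{The Base Graph.} For each integer $i$ with $-N\le i\le N$, take two \emph{layers} $X_i$ and $Y_i$ of $D-i$ vertices each. These vertices have \emph{index} $i$. Let $X=\bigcup_iX_i$ and $Y=\bigcup_iY_i$. Let $S_a=\sum_{i=a}^N(D-i)$, with $S_{N+1}=0$. The sum of the positive indices over all vertices is
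\[
U=2\sum_{i=1}^Ni(D-i)=2\sum_{a=1}^NS_a=(1+o(1))N^2D .
\]
The \emph{index sum} of an edge is the sum of the indices of its endpoints. The base graph is the union, as a multigraph, of the following matchings.

\begin{lemma}\label{lem:base}
For each $\theta\in[2N]$ there is a matching $O_\theta$ between $X$ and $Y$ with $S_{\lceil\theta/2\rceil}+S_{\lfloor\theta/2\rfloor+1}$ edges. All its edges have index sum at least $\theta$, and at most $3D^{3/2}$ of them have index sum exactly $\theta$.
\end{lemma}
\begin{proof}
Let $a=\lceil\theta/2\rceil$ and $b=\lfloor\theta/2\rfloor+1$, so that $a+b=\theta+1$. List the vertices of $X_a,X_{a+1},\dots,X_N$ layer by layer. Make a second list from $Y_{\theta-a},Y_{\theta-a-1},\dots,Y_{\theta-N}$. Match each vertex of the first list to the vertex at the same position in the second list.

Since $\theta-a\le a$, we have $|Y_{\theta-a-i}|\ge|X_{a+i}|+2i$. So every vertex of $X_{a+k}$ is matched into some $Y_{\theta-a-i}$ with $i\le k$. The index sum of this edge is $\theta+k-i\ge\theta$. If $k(k-1)\ge D$, then
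\[
\sum_{0\le i<k}|Y_{\theta-a-i}|\ge\sum_{0\le i<k}|X_{a+i}|+k(k-1)\ge\sum_{0\le i\le k}|X_{a+i}|,
\]
and so $i<k$. Thus index sum $\theta$ occurs only for $k<\sqrt D+1$, which accounts for at most $D(\sqrt D+2)$ edges.

In the same way, match $Y_b,\dots,Y_N$ into $X_{\theta-b},\dots,X_{\theta-N}$, using $\theta-b\le b$. The two matchings are vertex-disjoint, since $\theta-a=b-1$ and $\theta-b=a-1$. Their union has $S_a+S_b$ edges, and $2D(\sqrt D+2)\le3D^{3/2}$.
\end{proof}

Summing the sizes gives
\begin{equation}\label{eq:sum}
\sum_{\theta=1}^{2N}|O_\theta|=2U-S_1=2U-(1+o(1))ND .
\end{equation}
Give an edge of $O_\theta$ \emph{level} $\theta$ if its index sum is $\theta$, and level $\theta+1$ otherwise. The level of an edge is at most its index sum, so it lies in $[2N]$.

\medskip\noindent\textbf{The Colored Graph.} Reserve $R^w$ distinct colors for each level $w\in[2N]$. This uses at most $2R^{2N}\le\ell$ colors. Let $z\ge1$ be any integer, and let $L=z\ell R^{2N}$.

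Take the vertex set $(X\cup Y)\times\mathbb Z_L$. For each $\theta$ and each edge $xy\in O_\theta$ with $x\in X$, add the $L$ \emph{copies} $(x,s)(y,s+\theta)$, where $s\in\mathbb Z_L$. The copies inherit the level of the edge, and we divide them equally among the colors of that level. Finally, for each of the $\ell$ colors, add $z$ isolated edges of that color on new vertices. These \emph{extra} edges have no level. The resulting graph $G=(V,E)$ is bipartite, and it is simple because $L>2N$. Define
\[
\alpha=\frac z{|V|},\qquad \beta_\theta=\min\Big\{1,\ \frac{4D^{3/2}}{R^\theta|O_\theta|}\Big\}\quad\text{for }\theta\in[2N].
\]
These numbers are positive and do not depend on $z$.

\begin{lemma}\label{lem:opt}
For every $\theta\in[2N]$, we have $\alpha\le\beta_\theta$ and $\OPT(\alpha,\beta_\theta)\ge L|O_\theta|$.
\end{lemma}
\begin{proof}
The copies of the edges of $O_\theta$, together with the extra edges, form a matching. Its size lies between $L|O_\theta|$ and $|V|$, and it has at least $z$ edges of each color.

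By Lemma~\ref{lem:base}, a color of level $\theta$ appears on at most $3D^{3/2}L/R^\theta$ of these copies. A color of level $\theta+1$ appears on at most $2NDL/R^{\theta+1}\le2D^{3/2}L/R^\theta$ of them, because $N\le D$ and $R\ge\sqrt D$. No other color appears on them. Since $z\le L/R^\theta$, each color has at most $4D^{3/2}L/R^\theta$ edges in total. So the matching is $(\alpha,\beta_\theta)$-balanced.
\end{proof}

\begin{lemma}\label{lem:bound}
Suppose that a matching $M$ of $G$ contains a $(\gamma,\Delta)$-approximation $M_\theta$ for $(\alpha,\beta_\theta)$, for every $\theta\in[2N]$. Then $\gamma\le\frac12+\frac{1+o(1)}{4N}$.
\end{lemma}
\begin{proof}
Let $F=8\Delta D^{3/2}/R$. Then $F=o(D)$, and in particular $F<D-N\le|O_\theta|$ for all $\theta$.

There are at most $2R^{\theta-1}$ colors of level below $\theta$. Their total share in $M_\theta$ is at most $2R^{\theta-1}\Delta\beta_\theta\le F/|O_\theta|$. There are $z\ell$ extra edges. By Lemma~\ref{lem:opt}, the number of edges of $M$ of level at least $\theta$ is therefore at least
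\[
|M_\theta|\Big(1-\frac F{|O_\theta|}\Big)-z\ell\ \ge\ \gamma L\big(|O_\theta|-F\big)-z\ell .
\]
Summing over $\theta$ counts each edge of level $w$ exactly $w$ times. The level of an edge is at most its index sum, and the edges of $M$ are disjoint. So the total count is at most $LU$. Divide by $L$, and use \eqref{eq:sum} and $2Nz\ell\le L$. We obtain
\[
\gamma\le\frac{U+1}{2U-S_1-2NF}=\frac{U+1}{2U-(1+o(1))ND}=\frac12+\frac{1+o(1)}{4N}.\qedhere
\]
\end{proof}

The optima grow without bound as $z\to\infty$, while the bound of Lemma~\ref{lem:bound} does not depend on $z$. Together with \eqref{eq:N}, this proves the following.

\begin{theorem}\label{thm:lower}
Let $1\le\Delta\le\ell^{o(1)}$. For every sufficiently large $\ell$ and every $C$, there are a simple bipartite graph with $\ell$ edge colors and a set of pairs $(\alpha,\beta)$, each with $\alpha>0$ and $\OPT\ge C$, with the following property. If one matching contains a $(\gamma,\Delta)$-approximation for each of these pairs, then
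\[
\gamma\le\frac12+\Big(\frac14+o(1)\Big)\frac{\ln\ln\ell+2\ln\Delta}{\ln\ell}.
\]
\end{theorem}

In Definition~\ref{def:obl}, the violation $1+C/\OPT$ is at most $2$. Theorem~\ref{thm:lower} with $\Delta=2$ and Theorem~\ref{thm:alg} thus give our main result.

\begin{corollary}
As $\ell\to\infty$, we have $\displaystyle\gamma(\ell)=\frac12+\Big(\frac14+o(1)\Big)\frac{\ln\ln\ell}{\ln\ell}$.
\end{corollary}

\subsection{No Violation}

Let $\ell\ge5$ and $r=\ell-2$. Name the colors $1,\dots,r,s,s'$. Take four disjoint paths of three edges each, colored in order
\[
(1,s,1),\qquad(1,s',2),\qquad(2,1,2),\qquad(3,2,3).
\]
Add one isolated edge of color $3$, and three isolated edges of each of the colors $4,\dots,r$.

The four middle edges, together with one isolated edge of each of the colors $3,\dots,r$, show that $\OPT(0,1/\ell)\ge\ell$. The outer edges, together with all isolated edges, show that $\OPT(0,1/r)\ge3r$.

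Suppose that a matching $M$ contains a nonempty $(0,1/\ell)$-balanced matching. Then $M$ uses every color. The colors $s$ and $s'$ force the middle edges of the first two paths. Color $1$ then forces the middle edge of the third path, and color $2$ forces that of the fourth. So each of the five colors $s,s',1,2,3$ appears exactly once in $M$.

Now consider a nonempty $(0,1/r)$-balanced subset of $M$ whose largest color class has $j$ edges. Its size is at least $rj$ and at most $5+(r-3)j$. Hence $j=1$, and the subset has at most $\ell$ edges. This proves the following.

\begin{theorem}\label{thm:third}
For every $\ell\ge5$, there is a disjoint union of paths with $\ell$ edge colors that has the following property. If one matching contains $(\gamma,1)$-approximations for both $(0,1/\ell)$ and $(0,1/(\ell-2))$, then $\gamma\le\frac{\ell}{3(\ell-2)}$. In particular, the constant $1/3$ in Theorem~\ref{thm:exact} cannot be increased.
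\end{theorem}

\section{Conclusions}

For large optima and vanishing violation, the oblivious ratio $1/(4\ell)$ of Bandyapadhyay et al.\ can be raised to $\frac12+(\frac14+o(1))\frac{\ln\ln\ell}{\ln\ell}$ and no further. Without violation, the best constant that holds for all $\ell$ and all pairs is $1/3$. Our bounds do not give the exact value of $\gamma(\ell)$ for small $\ell\ge2$. We also leave open whether an ordering as in Theorem~\ref{thm:exact} can be computed in $2^{O(\ell)}n^{O(1)}$ time, and whether the dependence on $\Delta$ in Theorem~\ref{thm:lower} is tight.

\end{document}
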